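# Limits of Co-ordinatewise ε-Strong Simulation of Barrier Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel splitting for a diffusion can be made unbiased by refining $\varepsilon$-strong samples until each barrier crossing is decided. We study procedures which must decide the crossing correctly for a given driving Brownian motion, and which examine its co-ordinates one at a time through adaptive linear measurements and arbitrary yes/no questions. The equation is uniformly elliptic, its coefficients and their derivatives are bounded, and the barriers are smooth and enclose a connected region. For analytic coefficients, we show that such a procedure can halt almost surely if and only if the problem reduces to one with additive noise. When a Lie bracket involving two volatility fields is transversal to the target barrier, the number of queries exceeds $n$ with probability at least $cn^{-1/2}$. For almost every barrier level, this bound survives the addition of any fixed discrete summary of the whole path. The cost of exact splitting is then at least quadratic in the number of particles. An example shows that the exponent $1/2$ is sharp.

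## 1 Introduction

*Barrier crossings* are the basic events from which splitting estimates of small probabilities are built. Let $X$ be a diffusion in $\mathbb{R}^d$ driven by a Brownian motion $W=(W^1,\dots,W^e)$, and let $\tau_A,\tau_B$ be its hitting times of two disjoint sets. Multilevel splitting estimates

$$p=\mathbb{P}(\tau_B<\tau_A)$$

by means of a particle system, and must determine for every particle, at every level, which of two sets is reached first.

Hodgson et al. (2022) showed that the estimate is free of bias when these decisions are made by *$\varepsilon$-strong simulation*, in which the path is enclosed in ever narrower tubes. Their implementation rests on the samplers of Beskos et al. (2012) and Pollock et al. (2016). These are assembled from one-dimensional Brownian paths, and apply to diffusions with a Lamperti transform. For other diffusions Hodgson et al. point to the rough path sampler of Blanchet et al. (2017). They give no bound on the running time, but suggest that exactness will probably always cost more than discretisation. Two questions arise. Could more ingenious one-dimensional samplers remove the need for a Lamperti transform? And what must be paid by a method which does without one?

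We answer both for *co-ordinatewise procedures*. At each step such a procedure chooses one co-ordinate $W^i$, and either measures a linear functional of it or asks any yes/no question about it. It must report the crossing made by the solution driven by that same $W$. We may also give it one *hint*, which is an arbitrary countably-valued function of the whole of $W$. This accommodates the sampler of Blanchet et al. (2017). For uniformly elliptic equations and smooth barriers, under the assumptions of Sect. 2.1, we prove the following.

* For analytic coefficients, an exact procedure without a hint can halt almost surely if and only if the crossing is determined by a smooth image of $X$ which solves an equation with additive noise. In simple examples no such procedure halts with positive probability.
* Suppose that an iterated bracket containing some $[\sigma_i,\sigma_j]$, where the $\sigma_i$ are the volatility fields, is transversal to $\partial B$ at one point. Then for any fixed hint and almost every level of the barrier, more than $n$ queries are needed with probability at least $cn^{-1/2}$. For the hint of Blanchet et al. (2017) no level is exceptional. Splitting with $N_0$ particles then takes at least of order $N_0^2$ queries.

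The classical lower bounds for pathwise approximation concern linear information. Clark and Cameron (1980) found the barrier $n^{-1/2}$ for equally spaced values of $W$, Müller-Gronbach (2002) treated sequentially chosen values, and Dickinson (2007) treated the approximation of Lévy area from fixed linear measurements. Lyons (1991) and Sugita (1992) showed that no choice of norm on path space makes Lévy area continuous. These results do not cover nonlinear questions, such as those about extrema on which $\varepsilon$-strong samplers rely. In the positive direction, commuting volatility fields give solutions which are continuous in $W$ (Doss, 1977; Sussmann, 1978), and characterise the existence of a full Lamperti transform (Aït-Sahalia, 2008).

Infinite expected cost has been observed for particular algorithms based on $\varepsilon$-strong refinement (Beskos et al., 2012; Blanchet and Zhang, 2020). Our bound applies to every procedure in the class, and makes even the moment of order $1/2$ infinite. It does not apply to methods which are exact only in law, such as the recent sampler of Blanchet et al. (2026) for the values of a diffusion at prescribed times.

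The proofs connect two known phenomena. Rapid correlated oscillations in two driving co-ordinates create a drift along a Lie bracket (Sussmann, 1991; Friz and Oberhauser, 2009). Meanwhile, two parties need to exchange of order $\rho^{-2}$ bits to detect a correlation $\rho$ between their data, however much data they hold (Chakrabarti and Regev, 2012; Hadar et al., 2019; Girish et al., 2023). Together these let us hide from the procedure a drift which changes the crossing.

In Sect. 2 we set out the problem and the class of procedures. Sect. 3 contains the main results. In Sect. 4 we show that the exponent $1/2$ is attained, and examine what can be gained by a time change. Sect. 5 discusses the scope of the results.

## 2 Background

Sect. 2.1 gives our assumptions and the two geometric conditions which appear in the results. Sect. 2.2 defines the procedures, and Sect. 2.3 lists the facts we need about rough paths.

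### 2.1 The Barrier Crossing Problem

Let $X$ solve the Stratonovich equation

$$dX(t)=\sigma_0(X(t))\,dt+\sum_{i=1}^e\sigma_i(X(t))\circ dW^i(t),\qquad X(0)=x_0. \tag{1}$$

Write $\sigma$ for the matrix with columns $\sigma_1,\dots,\sigma_e$, and $a=\sigma\sigma^\top$. Given a reaction co-ordinate $\xi:\mathbb{R}^d\to\mathbb{R}$ and levels $z_A<z_B$, put

$$A=\{\xi\le z_A\},\qquad B=\{\xi\ge z_B\},\qquad \Omega=\{z_A<\xi<z_B\}.$$

We make two assumptions throughout.

**(A1)** The fields $\sigma_0,\dots,\sigma_e$ are smooth and bounded, with bounded derivatives of all orders, and $a$ is uniformly positive definite.

**(A2)** The function $\xi$ is smooth, $A$ and $B$ are non-empty, and $\nabla\xi\neq0$ wherever $\xi\in\{z_A,z_B\}$. The set $\Omega$ is connected, contains $x_0$, and is almost surely left by $X$.

The quantity to be determined is $F=\mathbb{1}\{\tau_B<\tau_A\}$.

Call the problem *reducible* if there are an open set $\Omega'\supset\overline\Omega$, a smooth submersion $\Psi:\Omega'\to\mathbb{R}^k$, a Lipschitz field $b$ on $\mathbb{R}^k$, a constant matrix $L$ and disjoint closed sets $A',B'\subset\mathbb{R}^k$ such that

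$$D\Psi\,\sigma_0=b\circ\Psi,\qquad D\Psi\,\sigma=L,\qquad A\cap\Omega'=\Psi^{-1}(A'),\qquad B\cap\Omega'=\Psi^{-1}(B').$$

The crossing can then be read off from $Y=\Psi(X)$, which solves

$$dY=b(Y)\,dt+L\,dW. \tag{2}$$

The Lamperti transform is the case $k=d$.

We write $[U,V]=DV\,U-DU\,V$, and $e^{tU}$ for the flow of $U$. Let $\mathfrak l$ be the linear span of the fields

$$[\sigma_{k_1},[\sigma_{k_2},\dots[\sigma_{k_n},[\sigma_i,\sigma_j]]\dots]],\qquad n\ge0,\quad 1\le i,j\le e,\quad 0\le k_1,\dots,k_n\le e,$$

and let $\mathfrak l(x)=\{U(x):U\in\mathfrak l\}$. Call the problem *transversal at $B$* if $\nabla\xi(x^*)\cdot U(x^*)\ne0$ for some $U\in\mathfrak l$ and some $x^*\in\partial B$. Transversality at $A$ is defined in the same way.

### 2.2 Co-ordinatewise Procedures

A *procedure* knows the equation and the barriers, and holds a random seed $R$ independent of $W$. It may also be given a *hint* $H$, which is a measurable function of $W$ with countably many values. At each step it either halts with output $0$ or $1$, or chooses an index $i$ and makes one of two kinds of *query*:

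1. a *linear* query, which returns $\int W^i\,d\mu$ for a chosen finite signed measure $\mu$ of compact support;
2. a *binary* query, which returns $\mathbb{1}\{W^i\in S\}$ for a chosen Borel set $S\subset C[0,\infty)$.

All choices depend measurably on $R$, $H$ and the earlier answers. The cost is the number of queries $N\le\infty$, and all other computation is free. The procedure is *exact* if its output equals $F$ almost surely on $\{N<\infty\}$.

A sampler draws each answer from its conditional law given the earlier ones, which amounts to querying a path drawn in advance. Point values and wavelet coefficients are linear queries. The layers of Beskos et al. (2012) and Pollock et al. (2016), which bracket the extrema of one co-ordinate over an interval, are found by binary queries. So is any finite number of digits of an exit time of one co-ordinate.

Let $\mathcal F_m$ be generated by the values of $W$ at multiples of $2^{-m}$, and let $H_m$ be a most probable value of $H$ given $\mathcal F_m$. By martingale convergence, $\mathbb{P}(H\ne H_m)\to0$. We call $H$ *predictable* if $\mathbb{P}(H\neq H_m)=o(2^{-m/2})$. Having no hint is the same as having a constant hint, which is predictable.

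**Remark 1** The sampler of Blanchet et al. (2017) on $[0,1]$ finds the last dyadic levels at which a wavelet coefficient, or a discrete Lévy area, exceeds a prescribed threshold. Its tubes are computed from these two integers and from values of $W$ on grids. It is therefore a procedure with a hint. Tail bounds for the first and second Wiener chaos show that one of its thresholds is exceeded beyond level $m$ with probability $o(2^{-m/2})$, so this hint is predictable. Later time windows are covered by Remark 3.

### 2.3 Rough Paths

We use weakly geometric rough paths $\mathbf w=(w,\mathbb w)$ on an interval $[0,T]$, with the metric

$$\varrho(\mathbf w,\tilde{\mathbf w})=\sup_{s<t}\frac{|w_{s,t}-\tilde w_{s,t}|}{(t-s)^{3/8}}+\sup_{s<t}\frac{|\mathbb w_{s,t}-\tilde{\mathbb w}_{s,t}|}{(t-s)^{3/4}},$$

where $w_{s,t}=w(t)-w(s)$. The Brownian lift $\mathbf W=(W,\mathbb W)$ has $\mathbb W^{ij}_{s,t}=\int_s^tW^i_{s,r}\circ dW^j(r)$. The following facts may be found in Friz and Victoir (2010) and Friz and Hairer (2020).

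**(R1)** Equation (1), started at $x$ and driven by $\mathbf w$, has a solution $\phi_t(x,\mathbf w)$. The map $(x,\mathbf w)\mapsto\phi(x,\mathbf w)\in C[0,T]$ is Lipschitz on bounded sets, and $D_x\phi_t(x,\mathbf w)$ is jointly continuous. The lift of a piecewise smooth path gives the ordinary solution, and $\mathbf W$ gives the Stratonovich solution.

**(R2)** For piecewise smooth $\psi$, the translation $(\zeta,\mathbf w)\mapsto T_{\zeta\psi}\mathbf w$ is Lipschitz on bounded sets. Almost surely, $T_\psi\mathbf W$ is the lift of $W+\psi$ for all such $\psi$.

**(R3)** Every neighbourhood of the lift of a piecewise smooth path contains $\mathbf W$ with positive probability.

**(R4)** Let $I$ be an interval. Form $\mathbf W^{[\theta]}$ by adding $\theta|[s,t]\cap I|$ to $\mathbb W^{12}_{s,t}$ and subtracting it from $\mathbb W^{21}_{s,t}$. Then $X^{[\theta]}:=\phi(x_0,\mathbf W^{[\theta]})$ solves (1) with the additional drift $\theta\mathbb{1}_I(t)[\sigma_1,\sigma_2]$.

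**(R5)** Suppose that the $j$th levels ($j=1,2$) of two random rough paths have $L^q$ norms at most $C_q(t-s)^{2j/5}$ for all $q<\infty$. Suppose that their differences satisfy the same bounds multiplied by $\epsilon$. Then their expected distance is at most $C\epsilon$, where $C$ depends only on $T$ and the $C_q$ (Friz and Hairer, 2020, Theorem 3.3).

## 3 Lower Bounds for Exact Barrier Crossing

We first show that a weak correlation is hard to detect (Sect. 3.1) and that it produces a drift (Sect. 3.2). We then show that this drift changes the outcome for paths which graze the barrier (Sect. 3.3). The main results follow in Sects. 3.4 and 3.5.

### 3.1 Detecting a Correlation

Under $\mathbb{P}_\rho$, let $u,v$ be random vectors of the same finite dimension whose component pairs are independent, each standard bivariate normal with correlation $\rho$. A *protocol* is a deterministic rule which makes a bounded number of adaptive queries. Each query is a linear or a $\{0,1\}$-valued function of one of $u,v$. The list of answers is the *transcript*. Under $\mathbb{P}_0$, an induction on the number of queries shows that $u$ and $v$ are conditionally independent given the transcript, and that a query to one leaves the conditional law of the other unchanged.

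For binary queries, the bound in this subsection is known (Hadar et al., 2019; Girish et al., 2023). We include a proof because we need linear queries to have unit cost. The martingale argument is that of Girish et al. (2023), and the use of common randomness at the end follows Hadar et al. (2019).

**Lemma 1** *Under $\mathbb{P}_0$, let $n_u$ be the number of queries which a protocol puts to $u$, and let $\bar u$ be the conditional mean of $u$ given the transcript. Then $\mathbb{E}|\bar u|^2\le3\,\mathbb{E}n_u$.*

**Proof** Let $k$ be the number of binary queries to $u$. Let $P$ be the orthogonal projection onto the span of the linear queries to $u$, and $\ell$ its rank. Then $\bar u=Pu+y$, where $y$ is a function of the transcript with $Py=0$. Put

$$Z=2^{-\ell/2}\exp\left(\tfrac14|Pu|^2+\langle y,u\rangle-\tfrac12|y|^2\right).$$

Consider a modified run in which binary queries to $u$ are answered by independent fair coins. In this run, the components of $u$ along the successively orthonormalised query directions are independent standard normals. Given the transcript, $u-Pu$ is standard normal on $\ker P$. Since $\mathbb{E}e^{G^2/4}=\sqrt2$ for a standard normal $G$, the mean of $Z$ in the modified run is $1$.

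Given $(u,v)$, the coins reproduce the true run with probability $2^{-k}$. Hence $\mathbb{E}[2^{-k}Z]\le1$ in the true run. There $\mathbb{E}\langle y,u\rangle=\mathbb{E}|y|^2$, so Jensen's inequality gives

$$\tfrac14\mathbb{E}|Pu|^2+\tfrac12\mathbb{E}|y|^2\le(\log2)\,\mathbb{E}[k+\ell/2].$$

The result follows because $|\bar u|^2=|Pu|^2+|y|^2$ and $4\log2<3$. □

**Proposition 1** *If the event $E$ is determined by the transcript of a protocol with at most $n$ queries, then for $|\rho|\le\frac12$,*

$$|\mathbb{P}_\rho(E)-\mathbb{P}_0(E)|\le24|\rho|\sqrt n.$$

**Proof** We work first under $\mathbb{P}_0$, and enlarge the protocol into $n$ rounds. Round $t$ begins with three steps concerning $u$:

1. Query the inner product of $u$ with the current conditional mean of $v$.
2. Make the $t$th original query, if it is addressed to $u$.
3. While the conditional covariance of $u$ has an eigenvalue greater than $6$, query the component of $u$ along a corresponding unit eigenvector.

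The round ends with the same three steps, with $u$ and $v$ interchanged. Step 3 terminates, since each direction it uses is orthogonal to all those already queried.

Let $\bar u_t,\bar v_t$ be the conditional means after round $t$, taken to be $0$ for $t\le0$. Let $n'$ be the total number of step 3 queries to $u$. Each gives the conditional mean of $u$ a martingale increment with conditional second moment at least $6$. By Lemma 1,

$$6\,\mathbb{E}n'\le\mathbb{E}|\bar u_n|^2\le3(2n+\mathbb{E}n').$$

Thus $\mathbb{E}n'\le2n$ and $\mathbb{E}|\bar u_n|^2\le12n$. The same holds for $v$.

Now write

$$\langle\bar u_n,\bar v_n\rangle=\sum_{t=1}^n\Big(\langle\bar u_t-\bar u_{t-1},\bar v_{t-1}\rangle+\langle\bar u_t,\bar v_t-\bar v_{t-1}\rangle\Big),$$

which is a sum of $2n$ martingale differences. At the start of round $t$ the value $\langle u,\bar v_{t-2}\rangle$ is known, and the conditional covariance of $u$ has norm at most $6$. The conditional variance of $\langle u,\bar v_{t-1}\rangle$ is therefore at most $6|\bar v_{t-1}-\bar v_{t-2}|^2$, and hence so is that of the first term. In the same way the second term has conditional variance at most $6|\bar u_t-\bar u_{t-1}|^2$. Summing,

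$$\mathbb{E}\langle\bar u_n,\bar v_n\rangle^2\le6\big(\mathbb{E}|\bar u_n|^2+\mathbb{E}|\bar v_n|^2\big)\le144n.$$

Put $\pi(\rho)=\mathbb{P}_\rho(E)$. Differentiating the Gaussian density and using conditional independence,

$$|\pi'(0)|=|\mathbb{E}[\mathbb{1}_E\langle u,v\rangle]|=|\mathbb{E}[\mathbb{1}_E\langle\bar u_n,\bar v_n\rangle]|\le12\sqrt n. \tag{3}$$

Finally let $0<\rho\le\frac12$. Take $(u',v')\sim\mathbb{P}_s$ and an independent standard normal vector $G$. The pair

$$u=\sqrt\rho\,G+\sqrt{1-\rho}\,u',\qquad v=\sqrt\rho\,G+\sqrt{1-\rho}\,v'$$

has correlation $\rho+(1-\rho)s$. For fixed $G$, the original protocol is an $n$-query protocol on $(u',v')$. Applying (3) to it and averaging over $G$ gives $(1-\rho)|\pi'(\rho)|\le12\sqrt n$, which we integrate. Negative $\rho$ is handled by changing the sign of $v$. □

### 3.2 Hiding a Drift

Fix a dyadic interval $I\subset[0,1]$, and divide it into $K$ cells of length $\delta$, where $K$ is a power of two. For each cell $[t_k,t_k+\delta]$ and each $1\le j\le J$, write $\nu=(k,j)$ and define

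$$f_\nu(t)=\sqrt{2/\delta}\,\cos\frac{2\pi j(t-t_k)}{\delta},\qquad g_\nu(t)=\sqrt{2/\delta}\,\sin\frac{2\pi j(t-t_k)}{\delta}$$

on that cell, and zero elsewhere. The variables $u_\nu=\int f_\nu\,dW^1$ and $v_\nu=\int g_\nu\,dW^2$ are independent standard normals.

Let $W^\rho$ be the path obtained from $W$ by replacing $v$ with $\rho u+\sqrt{1-\rho^2}\,v$. Equivalently, we add to $W^2$ the function

$$h(t)=\sum_\nu\eta_\nu\int_0^tg_\nu,\qquad \eta_\nu=\rho u_\nu-\big(1-\sqrt{1-\rho^2}\big)v_\nu.$$

The law of $W^\rho$ is equivalent to Wiener measure. Its lift $\mathbf W^\rho$, the solution $X(W^\rho)$ and the outcome $F(W^\rho)$ are therefore defined almost surely.

Let $\mathcal G$ be generated by $R$ and by what remains of $W$ when the components $u,v$ are subtracted. It is independent of $(u,v)$. Given $\mathcal G$, the path $W^1$ is an affine function of $u$, the path $W^2$ is an affine function of $v$, and the other co-ordinates are fixed. So the first $n$ steps of a procedure with a $\mathcal G$-measurable hint form a protocol. Let $D$ be an event determined by these steps, and $D^\rho$ the corresponding event when the procedure is run on $W^\rho$. For $|\rho|\le\frac12$, Proposition 1 gives

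$$|\mathbb{P}(D^\rho\mid\mathcal G)-\mathbb{P}(D\mid\mathcal G)|\le24|\rho|\sqrt n. \tag{4}$$

Since $f_\nu$ and $g_\nu$ integrate to zero, $\mathcal G$ contains $\mathcal F_m$ whenever $2^{-m}\ge\delta$. Consequently, for every event $E$ determined by $(R,W)$,

$$\mathbb{P}(E\mid\mathcal G)\to\mathbb{1}_E\quad\text{in }L^2\text{ as }K\to\infty,\text{ uniformly in }J. \tag{5}$$

The next lemma identifies the effect of the correlation on the solution. Put

$$\theta=\rho\sum_{j=1}^J\frac1{2\pi j}. \tag{6}$$

**Lemma 2** *For each $T\ge1$ and $\theta_0>0$ there is a constant $C$, independent of $K$ and $J$, such that $\mathbb{E}\varrho(\mathbf W^\rho,\mathbf W^{[\theta]})\le C|\theta|\delta^{1/10}$ whenever $|\rho|\le\frac12$ and $|\theta|\le\theta_0$.*

**Proof** Fix $s<t$, and put $\Delta=\min(t-s,2\delta)$ and $G_\nu(r)=\int_s^rg_\nu$ for $r\in[s,t]$. Only cells which are cut by an endpoint of $[s,r]$ give non-zero $G_\nu(r)$, so Bessel's inequality yields $\sum_\nu G_\nu(r)^2\le\Delta$. The $\eta_\nu$ are independent with variance at most $2\rho^2$. Hence $\mathbb{E}h_{s,t}^2\le2\rho^2\Delta$.

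For $l\ne2$, the $(2,l)$ entry of $\mathbb W^\rho_{s,t}-\mathbb W_{s,t}$ is

$$S_l=\sum_\nu\eta_\nu Z_\nu,\qquad Z_\nu=\int_s^tG_\nu\,dW^l.$$

The $(l,2)$ entry is $h_{s,t}W^l_{s,t}-S_l$, the $(2,2)$ entry is $h_{s,t}W^2_{s,t}+\frac12h_{s,t}^2$, and the others vanish. By the formula for Gaussian fourth moments, followed by the Cauchy–Schwarz and Bessel inequalities,

$$\operatorname{Var}S_l\le4\rho^2\sum_\nu\mathbb{E}Z_\nu^2\le4\rho^2(t-s)\Delta.$$

The mean of $S_l$ is zero for $l\ge3$, while $\mathbb{E}S_1=\rho\sum_\nu\int_s^tG_\nu f_\nu$. A cell contained in $[s,t]$ contributes exactly $-\theta\delta$ to this sum. Since $|G_\nu f_\nu|\le2/(\pi j)$, any other cell contributes in modulus at most $4|\theta|$ times the length of its overlap with $[s,t]$. Therefore

$$\big|\mathbb{E}S_1+\theta|[s,t]\cap I|\big|\le5|\theta|\Delta.$$

As $|\rho|\le2\pi|\theta|$, the two levels of $\mathbf W^\rho-\mathbf W^{[\theta]}$ have $L^2$ norms at most $C|\theta|\Delta^{1/2}$ and $C|\theta|(t-s)^{1/2}\Delta^{1/2}$. They are polynomials of degree at most two in Gaussian variables, so the same bounds hold in every $L^q$, with constants depending on $q$. Since $\Delta^{1/2}\le(2\delta)^{1/10}(t-s)^{2/5}$, the result follows from (R5). □

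The sum in (6) diverges with $J$, whereas (4) does not involve $J$. A drift of any size can thus be produced by an arbitrarily weak correlation.

### 3.3 Grazing the Barrier

Write $V=[\sigma_1,\sigma_2]$. Let $X^x$ be the solution started from $x$ at time $1$, and for a given $T$ put

$$\Xi(x)=\max_{1\le t\le1+T}\xi(X^x(t)).$$

We show that moving the starting point a distance of order $r$ along $V$ changes the outcome with probability at least of order $r$.

**Lemma 3** *Suppose the problem is transversal at $B$. After relabelling the co-ordinates of $W$, there are an open ball $O\subset\Omega$, a vector $V_1$ and constants $T,\kappa,c_0,C_0,r_0>0$ such that $|V-V_1|<\kappa$ on $O$ and the following holds.*

*For $x\in O$ and $0<r\le r_0$ there is an event $\mathcal N(x,r)$ of probability at least $c_0r$, determined by the increments of $W$ after time $1$ and jointly measurable in $x$. On this event, for either sign and every $x'\in O$ with $|x'-x\mp rV_1|\le2\kappa r$,*

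$$0<\pm\big(\Xi(x')-z_B\big)\le C_0r.$$

*Moreover, $X^{x'}$ attains $\Xi(x')$ before meeting $A$, and is in the interior of $A$ at time $1+T$.*

**Proof** *Step 1: a sensitive trajectory.* Let $x^*\in\partial B$ be a point of transversality. Consider trajectories of $\dot\gamma=\sigma_0(\gamma)+\sigma(\gamma)\dot w$, with $\dot w$ piecewise constant, which stay in $\Omega$ until they reach $x^*$ at some time $t^*>0$. To each attach the pair $(x,q)$, where $x=\gamma(0)$ and $q$ is the gradient of $\xi(\gamma(t^*))$ with respect to the starting point, with $w$ and $t^*$ held fixed. Let $\mathcal R$ be the set of these pairs.

Suppose a field $U$ satisfies $q\cdot U(x)=0$ throughout $\mathcal R$. Take $(x,q)\in\mathcal R$ and $Y=\sigma_0+\sigma y$, with $y\in\mathbb{R}^e$ constant. Since $\Omega$ is open, we may prefix to the trajectory a short piece of the flow of $Y$. This gives

$$q\cdot(De^{sY}U)(e^{-sY}x)=0\quad\text{for small }s\ge0.$$

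Differentiating at $s=0$ shows that $q\cdot[Y,U](x)=0$. As $y$ is arbitrary, each $[\sigma_k,U]$ with $0\le k\le e$ has the same property as $U$.

If every $[\sigma_i,\sigma_j]$ had this property, so would every field in $\mathfrak l$. But $(x^*,\nabla\xi(x^*))$ is a limit of points of $\mathcal R$: by ellipticity we can choose $Y$ pointing into $B$ at $x^*$, and follow it backwards for a short time. This would contradict transversality.

After relabelling, there is therefore $(x_1,q)\in\mathcal R$ with $\beta:=q\cdot V(x_1)>0$. Put $V_1=V(x_1)$, and choose $\kappa>0$ with

$$2\kappa|q|+\kappa(|V_1|+2\kappa)\le\beta/2. \tag{7}$$

*Step 2: a neighbourhood of the trajectory.* By ellipticity, every piecewise smooth curve is the trajectory of a piecewise smooth control. Since $\Omega$ is connected, we can continue the trajectory $\gamma$ from $x_1$ beyond $t^*$ so that it returns at once to $\Omega$, never meets $B$ again, and ends at a time $T$ in the interior of $A$. Let $w$ be its control.

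By (R1) there are a closed interval $\mathcal T$ around $t^*$, a ball $O\subset\Omega$ around $x_1$ on which $|V-V_1|<\kappa$, and a bounded open neighbourhood $\mathcal U$ of the lift of $w$, such that for $x\in O$ and $\mathbf w\in\mathcal U$:

* $\phi(x,\mathbf w)$ avoids $A$ until the end of $\mathcal T$, and finishes in the interior of $A$;
* the maximum $\Xi(x,\mathbf w)=\max_{t\le T}\xi(\phi_t(x,\mathbf w))$ is attained in $\mathcal T$;
* for $t\in\mathcal T$, the gradient in $x$ of $\xi(\phi_t(x,\mathbf w))$ is within $\kappa$ of $q$.

The last two properties give, for $x,x'\in O$,

$$|\Xi(x',\mathbf w)-\Xi(x,\mathbf w)-q\cdot(x'-x)|\le\kappa|x'-x|. \tag{8}$$

Let $W'=W(1+\cdot)-W(1)$, and define

$$\mathcal N(x,r)=\{\mathbf W'\in\mathcal U,\ |\Xi(x,\mathbf W')-z_B|\le\beta r/4\}.$$

By (7) and (8), on this event $\pm(\Xi(x')-z_B)\in[\beta r/4,2\beta r]$ for the points $x'$ in the statement.

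*Step 3: the probability.* Displace $\gamma$ slightly along $\pm\nabla\xi(x^*)$ near time $t^*$. This gives piecewise smooth controls $w^\pm$, arbitrarily close to $w$ in Lipschitz norm, with $\Xi(x_1,w^-)<z_B<\Xi(x_1,w^+)$. Choose them so that the segment between them lifts into $\mathcal U$, and put $\psi=w^+-w^-$.

After shrinking $O$, there are $r_0>0$ and a bounded neighbourhood $\mathcal U'$ of the lift of $w^-$ with the following properties. For $x\in O$ and $\mathbf w\in\mathcal U'$, we have $T_{\zeta\psi}\mathbf w\in\mathcal U$ for all $\zeta\in[0,1]$, and

$$\Xi(x,\mathbf w)<z_B-\beta r_0,\qquad \Xi(x,T_\psi\mathbf w)>z_B+\beta r_0.$$

By (R1) and (R2), the maps $\zeta\mapsto\Xi(x,T_{\zeta\psi}\mathbf w)$ are uniformly Lipschitz. Each therefore lies within $\beta r/4$ of $z_B$ on a set of $\zeta$ of measure at least $cr$. Regarding $\mathcal N(x,r)$ as a set of paths, we obtain

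$$\int_0^1\mathbb{P}\big(\mathbf W'\in\mathcal U',\ W'+\zeta\psi\in\mathcal N(x,r)\big)\,d\zeta\ge cr\,\mathbb{P}(\mathbf W'\in\mathcal U').$$

The last probability is positive by (R3). Integration by parts shows that $\int\dot\psi\cdot dW'$ is bounded on $\{\mathbf W'\in\mathcal U'\}$. By the Cameron–Martin formula, the integrand on the left is then at most a constant times $\mathbb{P}(\mathcal N(x,r))$. □

We also need the drift to move the solution in the direction $V_1$. Let $I=[1-2^{-k},1]$. By differentiability of solutions with respect to a parameter, as $\theta\to0$ we have $X^{[\theta]}\to X$ uniformly on $[0,1]$ in probability, and

$$X^{[\theta]}(1)=X(1)+\theta\mathcal V+o_{\mathbb{P}}(\theta),\qquad \mathcal V=\int_I\mathcal J_{t,1}V(X(t))\,dt. \tag{9}$$

Here $\mathcal J_{t,1}$ is the Jacobian of the flow from time $t$ to time $1$. As $k\to\infty$, $\mathcal V/|I|\to V(X(1))$ almost surely. By ellipticity, (R1) and (R3), we can therefore fix $k$ so that the event

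$$\mathcal P=\big\{X([0,1])\subset\Omega,\ X(1)\in O,\ \big|\mathcal V/|I|-V_1\big|<\kappa\big\} \tag{10}$$

has positive probability.

### 3.4 Termination

We can now say when a procedure without a hint is able to finish.

**Theorem 1** *Assume (A1) and (A2), and consider co-ordinatewise procedures without a hint.*

1. *If the problem is reducible, some exact procedure has $N<\infty$ almost surely.*
2. *If the problem is transversal at $A$ or at $B$, every exact procedure has $\mathbb{P}(N=\infty)>0$.*
3. *Suppose that, for some $1\le i,j\le e$, the integral curve of $[\sigma_i,\sigma_j]$ from $x_0$ enters the interior of $B$ before meeting $A$, and run backwards enters the interior of $A$ before meeting $B$. Then every exact procedure has $N=\infty$ almost surely.*
4. *Suppose that $\dim\mathfrak l(x)$ does not depend on $x$, as is the case when $\sigma_0,\dots,\sigma_e$ are real-analytic. Then the problem is either reducible, or transversal at $A$ or $B$. Hence an exact procedure which halts almost surely exists if and only if the problem is reducible.*

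**Proof** *Part 1.* Let $Y$ solve (2) from $\Psi(x_0)$, so that $Y=\Psi(X)$ until $X$ leaves $\Omega'$. At stage $m$, read each $W^i$ on successively finer grids of $[0,m]$. After each refinement, ask whether $W^i$ is within $\exp(-m^2)$ of its linear interpolant on $[0,m]$, and stop refining when it is. Solve (2) along the interpolant. By Gronwall's inequality this gives a tube containing $Y$ on $[0,m]$, whose known radius $C\exp(Cm-m^2)$ tends to zero.

Halt if at some time the tube lies inside one of $A',B'$ without having met the other. Any such decision is correct. By ellipticity, $X$ immediately enters the interior of whichever of $A,B$ it first meets. Since $\Psi$ is an open map, $Y$ enters the interior of the corresponding set before meeting the other. So the procedure halts almost surely.

*Parts 2 and 3.* Fix $I$ and $\theta$. Let $\mathcal B(\theta)$ be the event that $X^{[\theta]}$ enters the interior of $B$ before meeting $A$, and define $\mathcal A(\theta)$ symmetrically. We claim that every exact procedure satisfies

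$$N=\infty\quad\text{almost surely on }\mathcal B(\theta)\cap\mathcal A(-\theta). \tag{11}$$

Let $D$ be the event that the procedure halts within $n$ queries with output $0$. Let $J=K\to\infty$, with $\rho$ determined by (6), so that $\rho\to0$. Writing $\hat D=\mathbb{P}(D\mid\mathcal G)$, we obtain from (4) and (5) that

$$\mathbb{P}(D\setminus D^\rho)\le\mathbb{E}|\mathbb{1}_D-\hat D|+\mathbb{E}[\hat D(1-\hat D)]+24|\rho|\sqrt n\to0.$$

By exactness and equivalence of laws, $F(W^\rho)=0$ almost surely on $D^\rho$. On the other hand, Lemma 2 and (R1) show that $X(W^\rho)\to X^{[\theta]}$ locally uniformly in probability. Hence $\mathbb{P}(\mathcal B(\theta),\,F(W^\rho)=0)\to0$.

It follows that $\mathbb{P}(D\cap\mathcal B(\theta))=0$ for every $n$. In the same way, the output $1$ almost surely does not occur on $\mathcal A(-\theta)$. This proves (11).

For part 2 we may assume transversality at $B$, replacing $\xi$ by $-\xi$ if necessary. Take $I$ as in (10), and put $r=\theta|I|$. By (9), for small $\theta>0$ the following event has positive probability: both paths $X^{[\pm\theta]}$ stay in $\Omega$ on $[0,1]$, the points $X(1)$ and $X^{[\pm\theta]}(1)$ lie in $O$, and

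$$|X^{[\pm\theta]}(1)-X(1)\mp rV_1|\le2\kappa r.$$

Given this event, $\mathcal N(X(1),r)$ has probability at least $c_0r$. When both occur, so does $\mathcal B(\theta)\cap\mathcal A(-\theta)$.

For part 3, relabel so that $(i,j)=(1,2)$. Take $I=[0,\epsilon]$ with $\epsilon=2^{-k}$, and $\theta=s/\epsilon$. As $\epsilon\to0$, the paths $t\mapsto X^{[\pm\theta]}(\epsilon t)$ converge uniformly on $[0,1]$, in probability, to $t\mapsto e^{\pm tsV}x_0$. For a large enough fixed $s$, the probability of the event in (11) therefore tends to $1$.

*Part 4.* The flows of the fields $Y=\sigma y$, for $y\in\mathbb{R}^e$, act transitively on $\mathbb{R}^d$ by ellipticity. Also $[Y,\mathfrak l]\subset\mathfrak l$. In the analytic case, for $U\in\mathfrak l$ the function $s\mapsto De^{sY}(x)^{-1}U(e^{sY}x)$ is analytic, and its Taylor coefficients at $0$ lie in $\mathfrak l(x)$. So the flows preserve the spaces $\mathfrak l(x)$, whose dimension is thus constant. Conversely, if the dimension is constant these spaces form a smooth subbundle, and $[Y,\mathfrak l]\subset\mathfrak l$ implies that the flows preserve it.

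Since $[Y,\sigma_i]\in\mathfrak l$, the flows carry each $\sigma_i$ with $i\ge1$ to itself modulo this subbundle. The space $\Gamma=\{y:\sigma(x)y\in\mathfrak l(x)\}$ is therefore independent of $x$. Let $L$ be the orthogonal projection onto $\Gamma^\perp\cong\mathbb{R}^k$, and define an $\mathbb{R}^k$-valued one-form by

$$\omega=L\sigma^\top a^{-1}.$$

As $\ker\sigma(x)\subset\Gamma$, we have $\omega\sigma=L$, and the kernel of $\omega$ at $x$ is $\mathfrak l(x)$. Then $d\omega(\sigma_i,\sigma_j)=-\omega([\sigma_i,\sigma_j])=0$. So $\omega=D\Psi$ for a submersion $\Psi:\mathbb{R}^d\to\mathbb{R}^k$.

For $y\in\Gamma^\perp$ we have $\Psi(e^{\sigma y}x)=\Psi(x)+y$. Thus $\Psi$ is onto, and $\mathbb{R}^d$ is homeomorphic to the product of $\mathbb{R}^k$ with any fibre. In particular the fibres are connected. For $U\in\mathfrak l$, regarding fields as derivations,

$$U\sigma_0\Psi=\sigma_0U\Psi-[\sigma_0,U]\Psi=0.$$

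Hence $D\Psi\,\sigma_0=b\circ\Psi$ for some $b$. This $b$ is Lipschitz, since $\omega\sigma_0$ has bounded derivatives and $\sigma$ is bounded.

If the problem is transversal at neither set, the fields in $\mathfrak l$ are tangent to $\partial A$ and $\partial B$, so their flows preserve $A$ and $B$. These flows act transitively on each fibre. Hence $A$ and $B$ are unions of fibres, and $A'=\Psi(A)$ and $B'=\Psi(B)$ are disjoint and closed. The problem is reducible. □

**Remark 2** Parts 2 and 3 concern only null sets. For procedures whose queries each involve a bounded time interval, they remain true when $W$ is drawn from any law which is equivalent to Wiener measure on bounded time intervals. A Girsanov change of measure therefore does not help.

### 3.5 Cost

A hint can restore almost sure termination, as the sampler of Blanchet et al. (2017) shows. We now prove that it cannot restore a finite mean cost. Some exceptional levels must be allowed, since the hint could be the outcome $F$ for one particular level.

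**Theorem 2** *Fix an equation satisfying (A1), a smooth $\xi$, a level $z_A$ and a hint $H$. There is a Lebesgue-null set $\mathcal Z\subset\mathbb{R}$, empty if $H$ is predictable, with the following property.*

*Let $z_B\notin\mathcal Z$ be a level for which (A2) holds and the problem is transversal at $B$. Then there are $c>0$, not depending on $H$, and $n_0$ such that for $n\ge n_0$ every co-ordinatewise procedure with hint $H$ which halts within $n$ queries is wrong with probability at least $cn^{-1/2}$. Consequently every exact procedure with hint $H$ satisfies*

$$\mathbb{P}(N>n)\ge cn^{-1/2}\quad(n\ge n_0),\qquad\text{and}\qquad\mathbb{E}\sqrt N=\infty.$$

**Proof** The last assertion follows from the first by stopping an exact procedure after $n$ queries. For the first, take $I$ as in (10) and $J=1$. For a constant $\Lambda$ to be chosen, put

$$\rho=\Lambda K^{-1/2},\qquad\theta=\rho/2\pi,\qquad r=\theta|I|.$$

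Let $K$ be the least power of two with $48\rho\sqrt n\le0.4$. Then $r$ is of exact order $n^{-1/2}$. All limits below are as $n\to\infty$. We also write

$$M=\sup_{t<\tau_A}\xi(X(t)),$$

and note that $M$ does not depend on $z_B$.

*Step 1: the sign of the correlation decides the outcome.* Let $X^\pm=X(W^{\pm\rho})$. By Lemma 2 and (R1),

$$\sup_{t\le1}|X^\pm(t)-X^{[\pm\theta]}(t)|=o_{\mathbb{P}}(r). \tag{12}$$

Let $\hat X$ be the Euler–Maruyama approximation of $X(1)$ on the $K$ cells, started from the true solution at the left end of $I$. It is $\mathcal G$-measurable, and the usual strong error estimate gives $\mathbb{E}|\hat X-X(1)|^2\le C/K$.

Let $\mathcal P_K$ be the event that, for both signs,

$$X^\pm([0,1])\subset\Omega,\qquad\hat X,X^\pm(1)\in O,\qquad|X^\pm(1)-\hat X\mp rV_1|\le2\kappa r.$$

By (9), (10) and (12),

$$\limsup\mathbb{P}(\mathcal P\setminus\mathcal P_K)\le\limsup\mathbb{P}\big(|\hat X-X(1)|>\kappa r/2\big)\le C'/\Lambda^2,$$

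where $C'$ does not depend on $\Lambda$. Fix $\Lambda$ so that the right side is less than $\mathbb{P}(\mathcal P)/80$.

By (5), the probability that $\mathbb{P}(\mathcal P\mid\mathcal G)\ge0.95$ tends to $\mathbb{P}(\mathcal P)$. By Markov's inequality, the probability that $\mathbb{P}(\mathcal P\setminus\mathcal P_K\mid\mathcal G)>0.05$ is eventually at most $\mathbb{P}(\mathcal P)/4$. So the event

$$Q_K=\{\mathbb{P}(\mathcal P_K\mid\mathcal G)\ge0.9\}$$

eventually has probability at least $\mathbb{P}(\mathcal P)/2$. On this event $\hat X\in O$. Both $Q_K$ and $\hat X$ depend only on the path up to time $1$. By Lemma 3, the $\mathcal G$-measurable event $E_K=Q_K\cap\mathcal N(\hat X,r)$ satisfies

$$\mathbb{P}(E_K)\ge c_0r\,\mathbb{P}(\mathcal P)/2, \tag{13}$$

and on $E_K\cap\mathcal P_K$ we have

$$F(W^\rho)=1,\qquad F(W^{-\rho})=0,\qquad|M(W^{\pm\rho})-z_B|\le C_0r. \tag{14}$$

*Step 2: the procedure cannot see the sign.* Take any $m$ with $2^{-m}\ge\delta$, so that $H_m$ is $\mathcal G$-measurable. Let $F'$ be the output when the procedure is given $H_m$ in place of $H$, taken to be $0$ if it has not halted within $n$ queries. Put

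$$\mathcal E=\{F'\ne F,\ |M-z_B|\le C_0r\},$$

and let $\mathcal E^\pm$ be the corresponding events for $W^{\pm\rho}$. By (14), on $E_K$,

$$\mathbb{P}(F'(W^\rho)=1\mid\mathcal G)\ge0.9-\mathbb{P}(\mathcal E^+\mid\mathcal G),\qquad\mathbb{P}(F'(W^{-\rho})=1\mid\mathcal G)\le0.1+\mathbb{P}(\mathcal E^-\mid\mathcal G).$$

By (4), the left sides differ by at most $48\rho\sqrt n\le0.4$. So on $E_K$ at least one of $\mathbb{P}(\mathcal E^\pm\mid\mathcal G)$ is $0.2$ or more.

In dimension $K$, the density of $\mathbb{P}_{\pm\rho}$ with respect to $\mathbb{P}_0$ has second moment $(1-\rho^2)^{-K}\le\exp(2\Lambda^2)$. By the Cauchy–Schwarz inequality, $\mathbb{P}(\mathcal E\mid\mathcal G)\ge0.04\exp(-2\Lambda^2)$ on $E_K$. With (13), this gives $\mathbb{P}(\mathcal E)\ge c_1r$, where $c_1>0$ depends only on the problem. Therefore

$$\mathbb{P}(\text{output}\ne F)\ge c_1r-\mathbb{P}\big(H\ne H_m,\ |M-z_B|\le C_0r\big). \tag{15}$$

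*Step 3: the hint.* If $H$ is predictable, take $2^{-m}=\delta$. The last term in (15) is then $o(\delta^{1/2})=o(r)$, and we are done.

In general, consider the finite measures $\mu_m(\cdot)=\mathbb{P}(H\ne H_m,\ M\in\cdot)$ on $\mathbb{R}$. By Lebesgue's differentiation theorem, the limits

$$d_m(z)=\lim_{s\downarrow0}\frac{\mu_m([z-s,z+s])}{2s}$$

exist for almost every $z$, and $\int d_m\le\mathbb{P}(H\ne H_m)\to0$. By Fatou's lemma there is a null set $\mathcal Z$ outside which all these limits exist and $\liminf_md_m(z)=0$. For $z_B\notin\mathcal Z$, fix $m$ with $2C_0d_m(z_B)<c_1/2$. The right side of (15) is then at least $c_1r/2$ for all large $n$. □

**Remark 3** The increments of $W$ after time $1$ are $\mathcal G$-measurable. The lower bounds in Theorems 1 and 2 therefore hold even if the procedure is given all of them free of charge. In particular, it may receive a new hint about the increments in each later time window. The time $1$ could be replaced by any positive time.

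The exact splitting algorithms of Hodgson et al. (2022, Algorithms 6 and 7) begin by deciding the crossings of $N_0$ independent particles at the first level. This stage alone gives the following bound.

**Corollary 1** *Suppose that the first level of a splitting scheme satisfies the hypotheses on $z_B$ in Theorem 2. Let each of $N_0$ independent particles be resolved by the same exact procedure, with the hint $H$ of its own driving path. Then the total number $S$ of queries satisfies, for every $\epsilon>0$,*

$$\limsup_{N_0\to\infty}\mathbb{P}(S\le\epsilon N_0^2)\le\exp(-c/\sqrt\epsilon).$$

**Proof** If $S\le\epsilon N_0^2$, no particle uses more than $\epsilon N_0^2$ queries. For large $N_0$ this has probability at most $\big(1-c/(\sqrt\epsilon N_0)\big)^{N_0}$. □

## 4 Illustrations

### 4.1 A Stochastic Volatility Model

Our first example shows that the exponent in Theorem 2 cannot be improved. Let

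$$dX^1=dW^1,\qquad dX^2=(2+\sin X^1)\,dW^2,\qquad X(0)=0,$$

with $\xi$ the second co-ordinate and $z_A<0<z_B$. Here $[\sigma_1,\sigma_2]=(0,\cos x^1)$, whose integral curve from the origin is the vertical axis. By Theorem 1(3), an exact procedure without a hint almost surely never halts. The problem is transversal at every level, so Theorem 2 also applies.

**Proposition 2** *In this example there is a hint, not depending on the levels, with which an exact procedure achieves $\mathbb{P}(N>n)\le C(\log n)^3n^{-1/2}$ for all $n\ge2$.*

**Proof** For $m\ge2$, let $Y_m$ be the piecewise constant Euler approximation of $X^2$ on $[0,m^2]$ with step $2^{-m}$, and let $\Delta_m$ be its uniform error. We use the Burkholder–Davis–Gundy inequality, whose constant in $L^q$ is $O(\sqrt q)$, and bound the oscillations within the $m^22^m$ steps separately. For $q\ge2$ this gives

$$\|\Delta_m\|_{L^q}\le Cqm2^{-m/2}+C\sqrt q\,(m^22^m)^{1/q}2^{-m/2}.$$

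Taking $q=m$ yields $\mathbb{P}(\Delta_m>\varepsilon_m)\le2^{-m}$, where $\varepsilon_m=C'm^22^{-m/2}$. Let $H$ be the last $m$ with $\Delta_m>\varepsilon_m$, or $1$ if there is none. Then $\mathbb{P}(H\ge m)\le2^{1-m}$.

For $m=H+1,H+2,\dots$, compute $Y_m$ and halt if the tube of radius $\varepsilon_m$ around it decides the crossing. This procedure is exact, and has read at most $2m^22^m$ values by the end of stage $m$.

Suppose that $m$ is large, $H<m$, and the procedure has not halted by the end of stage $m$. Then one of the following has happened.

* The process $X^2$ has remained in $(z_A-2\varepsilon_m,z_B+2\varepsilon_m)$ until time $m^2$. Its quadratic variation grows at rate at least $1$, so this has probability at most $C\exp(-cm^2)$.
* It has come within $4\varepsilon_m$ of one end of this interval, and then left through the other end. By optional stopping, this has probability at most $8\varepsilon_m/(z_B-z_A)$.

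Thus $\mathbb{P}(N>2m^22^m)\le Cm^22^{-m/2}$, which gives the result. □

**Remark 4** Additive noise in the reaction co-ordinate itself is not enough to escape the lower bounds. Adjoin $dX^3=\sin(X^2)\,dt+dW^3$, and let $\xi$ be the third co-ordinate. All the brackets $[\sigma_i,\sigma_j]$ are now tangent to the barriers. However, $[\sigma_0,[\sigma_1,\sigma_2]]=(0,0,-\cos x^1\cos x^2)$ is not, so the problem is still transversal.

### 4.2 Changing the Clock

The probability $p$ is unchanged if the generator $\mathcal L$ of $X$ is multiplied by a positive function $\lambda$, bounded above and below, since this is only a time change. Nor does $p$ depend on the choice of a square root of $a$. Call a *representation* any equation satisfying (A1), with any number of driving co-ordinates, whose diffusion matrix has the form $\lambda a$. The next result shows that this freedom extends co-ordinatewise methods from flat metrics $a^{-1}$ to conformally flat ones. They extend no further if one representation is to serve for all barriers.

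**Corollary 2** *Let $d\ge2$, and let $G$ be an open ball centred at $x_0$.*

1. *Suppose there is a diffeomorphism $\Psi$, from a neighbourhood of $\overline G$ onto an open subset of $\mathbb{R}^d$, for which $D\Psi\,a\,D\Psi^\top$ is everywhere a multiple of the identity. This always holds when $d=2$. Then there is a representation with generator $\lambda\mathcal L$ for which every problem with $\overline\Omega\subset G$ is reducible.*
2. *Suppose the metric $a^{-1}$ is not locally conformally flat on $G$. Then for every representation, whatever its drift, some problem with two concentric spherical barriers in $G$ is transversal at $B$.*

**Proof** For $d=2$, the map $\Psi$ is provided by isothermal co-ordinates and the uniformisation theorem. Near $\overline G$, put $\tilde\sigma=(D\Psi)^{-1}$. Then $\tilde\sigma=(\lambda a)^{1/2}Q$, with $\lambda>0$ and $Q$ orthogonal. Extend $\lambda$ and $Q$ to $\mathbb{R}^d$ by composing them with a smooth map into their domain which is the identity near $\overline G$ and constant outside a compact set. Choose $\tilde\sigma_0$ so that the generator is $\lambda\mathcal L$. The problem is then reducible, with $\Omega'=G$, $A'=\Psi(A\cap\overline G)$, $B'=\Psi(B\cap\overline G)$, and $b$ a cut-off of $(D\Psi\,\tilde\sigma_0)\circ\Psi^{-1}$.

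For part 2, suppose the volatility fields of a representation commute throughout $G$. Near any point, $d$ of them are the co-ordinate fields of a chart. The rest commute with these, so they are constant in that chart. Then $\lambda a$ is constant in the chart, contrary to the hypothesis.

Some bracket $U$ of two volatility fields is therefore non-zero at a point $x^*\in G\setminus\{x_0\}$. Choose $y\ne x_0$ close to $x_0$ with $U(x^*)\cdot(x^*-y)\ne0$. Take $\xi(x)=|x-y|^2$, $z_B=\xi(x^*)$ and $0<z_A<\xi(x_0)$. □

## 5 Discussion

For analytic elliptic equations, a reduction to additive noise is both necessary and sufficient for deciding crossings from separate Brownian co-ordinates. The Lamperti condition in the implementation of Hodgson et al. (2022) can be relaxed in two ways: only the part of the state which determines the crossing need be reduced, and the clock may be changed first. Better one-dimensional samplers cannot relax it further.

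Rough path samplers avoid this obstruction by drawing one piece of joint information, and Theorem 2 gives a lower bound on the price. With fixed splitting ratios, the exact splitting estimate is an average of $N_0$ independent non-degenerate terms, so a standard deviation $\epsilon$ requires $N_0$ of order $\epsilon^{-2}$. Under the hypotheses of Corollary 1, the cost is then at least of order $\epsilon^{-4}$ in probability. This is the order of the cost of plain Euler simulation with bias of order $\sqrt{\text{step size}}$, and the boundary correction of Gobet and Menozzi (2010) improves on that bias where it applies. For these procedures and transversal problems, the results therefore support the expectation of Hodgson et al. (2022) about the cost of exactness.

The lower bounds do not cover procedures which repeatedly obtain joint information about several co-ordinates over the same time interval. Examples are exact Lévy areas, and the coupled approximations of area used for exit problems by Modali and Tanaka (2026). Nor do they cover methods which reproduce only the law of $F$, or only its mean, as in Rhee and Glynn (2015). We have proved a matching upper bound for one example only, and the equivalence in Theorem 1(4) is not established for smooth coefficients when $\dim\mathfrak l(x)$ varies.
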